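# The Limits of a Learning Rate Clip in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Zeroth-order (ZO) methods minimize a function using its values alone. They replace the gradient by a finite difference in a random direction. In dimension $d$, this multiplies the second moment by about $d$, which makes the choice of learning rate delicate.

One response is to adapt the learning rate of each coordinate, as Adam [9] and ZO-AdaMM [1] do. AdaBound [12] also confines these rates to an interval $[\eta_l(t),\eta_u(t)]/\sqrt t$. Savarese [15] found a counterexample to its original regret bound and proved a corrected one. Chua and Yin [2] introduce the ZO version, ZO-AdaBound. They state an $O(d^2/T)$ bound on a weighted squared gradient norm for nonconvex problems and an $O(T^{-1/2})$ bound on average regret for convex problems.

The upper bound arguments in [2] and [15] use only the fact that the learning rates lie in the interval, so they treat its width as a source of error. Wang and Yuan [16] likewise give guarantees that hold uniformly over schedules in a band. Existing lower bounds do not say what the width can buy. The example in [15] concerns Adam's particular rule, the bounds in [4] concern first-order stochastic gradient descent (SGD), and oracle lower bounds such as [5], [17] do not involve the interval. Dbouk et al. [3] find that the second moments of ZO-Adam become nearly equal across coordinates, and they recommend a scalar learning rate.

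We therefore ask: if Adam's formula is replaced by the best possible rule inside the same interval, how far can the two bounds of [2] be improved?

## II. Our Contributions

We prove lower bounds for every rule that respects the clip, and we give a new rule that matches them on two classes of convex problems. Below, the bounds are $\eta(1\pm w_t)$ with $w_t\le1/2$, and the losses are smooth. The statements concern large $T$ with the other parameters fixed.

1. **The $O(d^2/T)$ bound of [2] fails, and changing the rule cannot repair it.** Under the hypotheses of [2], with $\eta_l$ bounded away from zero, there is one problem on which every rule has weighted squared gradient norm $\Omega(d^2\log T/T)$.

2. **The logarithm can be reduced exactly when the clip closes slowly.** Let $w_t=wt^{-p}$, and consider nonconvex problems with bounded gradients. The best rate in the measure of [2] is $\Theta(d^2\log T/T)$ for $p\ge1/4$. For $p<1/4$, we obtain $O(d^2\sqrt{\log T}/T)$.

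3. **We find the best rate for every $p$ under quadratic growth.** For convex losses with bounded noise at the minimizer, the best unweighted squared gradient norm, averaged over late iterates, is $\Theta(d^2T^{-\max\{1/2,\,1-2p\}})$.

4. **We find the minimax regret on a cube.** For constant width $w$, side length $D$, and independent convex losses with partial derivatives bounded by $\kappa$, the best average regret is
$$\Theta\left(\frac1{\sqrt T}\left[\frac{dD^2}{\eta}+d^{3/2}\kappa D+\frac{\eta d^2\kappa^2}{1+w\sqrt d}\right]\right).$$
For scalar learning rates and $w$ below a constant, the denominator $1+w\sqrt d$ disappears. Thus coordinatewise rates can beat every scalar rule in the same interval by a factor of order $\sqrt d$.

We do not show that $\sqrt{\log T}$ in item 2 is optimal. All gains are relative to the prescribed interval, and the improved upper bounds are for our rule rather than for ZO-AdaBound.

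## III. Preliminaries

### A. ZO Oracle Gradients

The losses $f_1,f_2,\ldots$ are independent random functions on $\mathbb R^d$, where $d\ge2$. When they are identically distributed, we write $f=\mathbb Ef_t$. At time $t$, we draw an independent uniform unit vector $u_t$ and form
$$g_t=\frac d\mu\big(f_t(x_t+\mu u_t)-f_t(x_t)\big)u_t,\qquad 0<\mu\le T^{-1/2}. \tag{1}$$
This range includes the choice $\mu=(dT)^{-1/2}$ of [2]. We write $\bar g_t=d\langle\nabla f_t(x_t),u_t\rangle u_t$ and $\varepsilon_t=g_t-\bar g_t$. Unmarked norms are Euclidean.

### B. Projection

The feasible set $\mathcal X$ is $\mathbb R^d$ or $[0,D]^d$. On these sets, Mahalanobis projection with any positive diagonal matrix equals the Euclidean projection $\Pi$, which acts on each coordinate separately.

### C. Clipped Rules

Fix $\beta\in[0,1)$. We consider deterministic bounds satisfying
$$\eta/\rho\le\eta_l(t)\le\eta_u(t)\le\rho\eta \tag{2}$$
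for some $\eta>0$ and $\rho\ge1$, and we put $a_t=\eta/\sqrt t$.

**Algorithm 1** A clipped rule

> **Input:** $x_1\in\mathcal X$, $\mu$, deterministic $\beta_{1t}\in[0,\beta]$, bounds $\eta_l,\eta_u$
>
> Set $m_0=0$. For $t=1,\ldots,T$:
> 1. Compute $g_t$ and set $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
> 2. Choose $\hat\eta_t\in[\eta_l(t),\eta_u(t)]^d$ and set $N_t=\operatorname{diag}(\hat\eta_t)/\sqrt t$.
> 3. Set $x_{t+1}=\Pi(x_t-N_tm_t)$.

Step 2 may use $(u_s,g_s)_{s\le t}$, independent randomness, $T$, and the constants of the problem class. ZO-AdaBound is one such rule. A rule is *scalar* if the entries of $\hat\eta_t$ are always equal.

We call the bounds *symmetric* if
$$\eta_l(t)=\eta(1-w_t),\qquad\eta_u(t)=\eta(1+w_t),$$
where $w_t\in[0,1/2]$ is nonincreasing. Then (2) holds with $\rho=2$. By ZO-SGD we mean the rule with $\beta_{1t}=0$ and $N_t=a_tI$.

## IV. ZO-SteerBound

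For symmetric bounds, our rule keeps a reference point $y_t$ that takes steps shorter than the clip permits. Each coordinate of $x_t$ gets a larger learning rate when its step points toward $y_t$ and a smaller one otherwise. No queries are made at $y_t$.

**Algorithm 2** ZO-SteerBound

> **Input:** $x_1\in\mathcal X$, $\mu$, $\theta_t\in(0,1/2]$, $\omega_t\in[0,w_t]$, restart times
>
> Set $y_1=x_1$. For $t=1,\ldots,T$:
> 1. If $t$ is a restart time, set $y_t=x_t$.
> 2. Compute $g_t$ and set $e_t=x_t-y_t$.
> 3. Set $(N_t)_{ii}=a_t\big(1+\omega_t\operatorname{sgn}(g_{t,i}e_{t,i})\big)$.
> 4. Set $x_{t+1}=\Pi(x_t-N_tg_t)$ and $y_{t+1}=\Pi(y_t-\theta_ta_tg_t)$.

This is a clipped rule, and $\omega_t=0$ gives ZO-SGD. Before projection, the increment of $e_{t,i}$ is
$$-(1-\theta_t)a_tg_{t,i}-\omega_ta_t|g_{t,i}|\operatorname{sgn}(e_{t,i}). \tag{3}$$
The second term pulls $x_t$ toward $y_t$. By Lemma 1 below, its strength in each coordinate is governed by the norm of the whole gradient. This is the source of the factor $\sqrt d$.

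The idea that a slight bias can suppress random fluctuations comes from the $(1+\beta)$-choice process [14] and online thinning [6], where reweighting samples is also suggested. Coordinatewise sign tests appear in cautious optimizers [11], and a slowly moving second iterate appears in Lookahead [18].

## V. Convergence Analysis

We use the two assumptions of [2] where indicated.

- **A1**: Each $f_t$ has an $L$-Lipschitz gradient.
- **A2**: $\|\nabla f_t(x)\|_\infty\le\kappa$ for all $x$ and $t$.

Put $G=\kappa\sqrt d$. Positive constants $c,C$ depend only on $\beta,\rho$ in lower bounds and are absolute in upper bounds. "Large" means above a threshold that may depend on $d$, $x_1$, the bounds, and the problem parameters, but not on the rule or on $\mu$. Thresholds for an intermediate time $\tau$ do not depend on $T$.

For $2\tau\le T$, define
$$H_\tau^2=\frac1\tau\sum_{t=\tau}^{2\tau-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad \bar w_\tau^2=\frac1\tau\sum_{t=\tau}^{2\tau-1}\Big(\frac{\eta_u(t)-\eta_l(t)}{2\eta}\Big)^2 .$$

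### A. Preliminary Lemmas

**Lemma 1.** *Let $\bar g=d\langle b,u\rangle u$ for a fixed vector $b$ and a uniform unit vector $u$. Then $\mathbb E\bar g=b$ and $\mathbb E\|\bar g\|^2=d\|b\|^2$. For every unit vector $v$ and integer $k\ge1$,*
$$\mathbb E|\langle\bar g,v\rangle|\ge\|b\|/2,\qquad \mathbb E|\langle\bar g,v\rangle|^k\le(2k-1)!!\,\|b\|^k.$$
*Under **A1**, $\|\varepsilon_t\|\le d\mu L/2$.*

The next lemma says that no rule can cancel the noise over a short window. It concerns losses
$$f_t(x)=f(x)+\langle\xi_t,x\rangle,\qquad \xi_t\text{ uniform on }\{-\kappa/2,\kappa/2\}^d. \tag{4}$$

**Lemma 2.** *There is $c_0\in(0,1/2)$, depending only on $\beta,\rho$, with the following property. Fix $f$ with $L$-Lipschitz gradient and run a clipped rule on (4). Let $\tau\le T/2$ be large, let $1\le n\le\tau^{2/3}$, and suppose*
$$H_\tau\le c_0G\min\{1,\sqrt{d/n}\}. \tag{5}$$
*Assume one of the following:*

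- *(a) $n=1$.*
- *(b) $\bar w_\tau\sqrt n\le c_0$.*
- *(c) The rule is scalar, $f$ is linear, $n\le d$, and the bounds are symmetric with $w_\tau\le c_0$.*

*Choose an integer $t\in[5\tau/4,3\tau/2]$ and a coordinate $i$ uniformly, independently of each other and of the run. Put $Z=-\sum_{s=t}^{t+n-1}N_sm_s$ and $\ell=a_\tau G\sqrt n$. Then*
$$\mathbb P(c_0\ell\le Z_i\le\ell/c_0)\ge c_0.$$

For the upper bounds, fix $z\in\mathcal X$ and $B>0$, and define
$$\psi(e)=\int_0^{|e|}\frac{v^2}{B+v}\,dv,\qquad \Phi_t=\frac{\|y_t-z\|^2}{2\theta}+\frac1{1-\theta}\sum_{i=1}^d\psi(e_{t,i}).$$
The number $B$ is used only in the analysis. Let $\mathbb E_t$ denote expectation given everything before $f_t$ and $u_t$ are drawn. With $b_t=\nabla f_t(x_t)$, put
$$h_t=\mathbb E_tb_t,\qquad s_t=\mathbb E_t\|b_t\|,\qquad V_t=\mathbb E_t\big[\|b_t\|^2\mathbf 1_{\{\|b_t\|>2G\}}\big].$$

**Lemma 3.** *Assume **A1**. For every $\nu\in(0,1]$, a step of Algorithm 2 with parameters $\theta$ and $\omega>0$ satisfies*
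$$\begin{aligned}\frac{\mathbb E_t\Phi_{t+1}}{1+\nu}\le{}&\Phi_t-a_t\langle h_t,x_t-z\rangle+\frac{2a_tB\|h_t\|^2}{\omega s_t}+\frac{Ca_t^3dG^2s_t}{\omega B}\\&+Ca_t^2\Big(\theta dG^2+dV_t+\frac{d^2\mu^2L^2}{\nu}\Big),\end{aligned} \tag{6}$$
*where $0/0=0$ and $\Phi_{t+1}$ is evaluated before any restart. For ZO-SGD, (6) holds with $\Phi_t=\|x_t-z\|^2/2$, $\theta=1$, and the two terms containing $B$ omitted.*

### B. Unconstrained Optimization

Here $\mathcal X=\mathbb R^d$ and the losses are identically distributed. The convergence measure of [2] is $S_T/T$, where
$$S_T=\sum_{t=1}^T\mathbb E\|N_t^{1/2}\nabla f(x_t)\|^2 .$$

**Proposition 4.** *Consider (4) with either*
$$f(x)=\frac{\kappa^2}{4L}\sum_{i=1}^d\Big(1-\cos\frac{2Lx_i}{\kappa}\Big)\qquad\text{or}\qquad f(x)=\frac L2\|x\|^2. \tag{7}$$
*The first choice is bounded and gives losses satisfying **A1** and **A2**. For either choice, every clipped rule, and all large $\tau\le T/2$,*
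$$H_\tau^2\ge c\,d^2\kappa^2La_\tau\min\{1,La_\tau/\bar w_\tau^2\}. \tag{8}$$

**Corollary 5.** *Suppose (2) holds and $\sum_{t\ge2}t^{-1/2}|\eta_u(t)-\eta_l(t-1)|<\infty$. On the first problem in (7), every clipped rule satisfies*
$$S_T\ge c\,\eta^2L\kappa^2d^2\log T$$
*for all large $T$.*

*Remark 1.* Proposition 10 of [2] asserts that $S_T$ stays bounded under these hypotheses, which cover the bounds in Lemma 8 of [2]. The logarithm is lost in equation (38) of that paper, where the factor $1/t$ from its Lemma 9 becomes $1/T$.

A wider interval allows an improvement on the same nonconvex class.

**Lemma 6.** *Assume **A1** and **A2**. Suppose Algorithm 2 restarts at time $t$ and then takes $n\le t$ steps with constant $\theta$ and $\omega>0$, where $100La_tn\le\theta$. Then*
$$\begin{aligned}\frac\theta4\sum_{j=t}^{t+n-1}a_j\mathbb E\|\nabla f(x_j)\|^2\le{}&\mathbb E[f(x_t)-f(x_{t+n})]\\&+Cnd^2\Big(L\kappa^2\theta^2a_t^2+\frac{\kappa^2a_t}{\theta\omega^{2/3}n^{4/3}}+\frac{\mu^2L^2a_t}{\theta}\Big).\end{aligned} \tag{9}$$

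**Proposition 7.** *Assume **A1**, **A2**, and $f(x_1)-\inf f\le D_f$. Let the bounds be symmetric with $w_t=wt^{-p}$, where $0<w\le1/2$ and $p\ge0$.*

- *If $p\ge1/4$, the best worst-case value of $S_T$ over clipped rules is $\Theta(d^2\log T)$ for large $T$.*
- *If $p<1/4$, Algorithm 2 with suitable parameters has $S_T=O\big((D_f+d^2)\sqrt{\log T}\big)$ for all $T\ge3$.*

*The implied constants depend only on $L,\kappa,\eta,w,p,\beta$.*

We next show that the dependence on the width in (8) is sharp. Quadratic growth on $\mathbb R^d$ is incompatible with **A2**, so we impose that bound only at the minimizer. Write $\Gamma_t=\min\{1,La_t/w_t^2\}$.

**Proposition 8.** *Let the bounds be symmetric. Suppose the losses are convex and satisfy **A1**, and that for some $x^*$ and $0<\lambda\le L$,*
$$f(x)-f(x^*)\ge\frac\lambda2\|x-x^*\|^2\ \text{ for all }x,\qquad\|\nabla f_t(x^*)\|_\infty\le\kappa.$$
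*Then Algorithm 2 with suitable parameters satisfies*
$$H_\tau^2\le Cd^2\kappa^2L\Big(a_\tau\Gamma_{4\tau}+\frac1{\lambda\tau}\Big) \tag{10}$$
*for all large powers of two $\tau\le T/2$. Moreover, clipped rules can keep $S_T$ bounded in $T$ on every problem in this class if and only if*
$$\sum_{t\ge1}\frac1{t\,(1+w_t^2\sqrt t)}<\infty. \tag{11}$$

*Remark 2.* The quadratic problem in (7) belongs to this class. For $w_t=wt^{-p}$, (8) and (10) therefore give the optimal rate $\Theta(d^2\tau^{-\max\{1/2,1-2p\}})$. In particular, a fixed positive width gives $d^2/\tau$ without any weighting of the gradient. Condition (11) asks the interval to close slowly, whereas the hypothesis of [2] asks it to close quickly.

### C. Constrained Convex Optimization

Let $\mathcal X=[0,D]^d$ and
$$R_T=\max_{z\in\mathcal X}\frac1T\sum_{t=1}^T\mathbb E[f_t(x_t)-f_t(z)].$$
Let $R_T^*$ be the infimum over clipped rules of the supremum of $R_T$ over independent convex losses satisfying **A1** and **A2**. The losses need not be identically distributed.

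**Proposition 9.** *Let the bounds be symmetric with constant width $w\in[0,1/2]$. For all large $T$,*
$$R_T^*\asymp\frac1{\sqrt T}\left[\frac{dD^2}\eta+d^{3/2}\kappa D+\frac{\eta d^2\kappa^2}{1+w\sqrt d}\right], \tag{12}$$
*with constants depending only on $\beta$. Algorithm 2 attains the upper bound. The second and third terms are necessary even for identically distributed linear losses.*

*If $w\le c_0$ and only scalar rules are allowed, (12) holds with $1+w\sqrt d$ replaced by $1$.*

*Remark 3.* Take $\eta=\kappa=D=1$ and $w=c_0$. The best scalar rule has regret $\Theta(d^2/\sqrt T)$, while Algorithm 2 has regret $O(d^{3/2}/\sqrt T)$. This separation holds for identically distributed losses. It is consistent with [3], since our rule uses signs that second moments discard.

*Remark 4.* For symmetric bounds, the hypothesis of Proposition 11 in [2] forces $w_t=O(1/t)$. Our lower bound uses the width only at times $t\ge\lfloor T/2\rfloor$. Under that hypothesis, no rule improves on ZO-SGD by more than a constant factor for large $T$.

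## VI. Conclusions and Future Work

A learning rate clip limits the best rule as well as the worst one. For stationarity, the critical relative width is $t^{-1/4}$. For regret on a cube, it is $d^{-1/2}$. Above these widths, a coordinatewise sign test can cancel much of the ZO noise.

It remains open whether $\sqrt{\log T}$ is necessary in Proposition 7. We also do not know how (12) changes on general convex sets, where Mahalanobis projection couples the coordinates.

## Appendix

For a random vector $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

### A. Proof of Lemma 1

*Proof.* The two identities follow from $\mathbb Euu^\top=I/d$. The upper bound follows from Cauchy–Schwarz and $\mathbb E\langle u,v\rangle^{2k}\le(2k-1)!!/d^k$.

For the lower bound, project $u$ onto a plane containing $b$ and $v$. The projection has mean squared length $2/d$ and an independent uniform angle $\phi$. If $\alpha$ is the angle between $b$ and $v$, then
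$$\mathbb E|\langle\bar g,v\rangle|=2\|b\|\,\mathbb E|\cos\phi\cos(\phi-\alpha)|=\|b\|\,\mathbb E|\cos\alpha+\cos(2\phi-\alpha)|\ge\frac2\pi\|b\|.$$
The last step holds because shifting a symmetric variable cannot reduce its mean absolute value. The bound on $\varepsilon_t$ is Taylor's inequality. □

### B. Proof of Lemma 2

*Proof.* Write $a=a_\tau$, $H=H_\tau$, and $J=[\tau,2\tau)$. Other constants in this proof do not depend on $c_0$, and $o(1)$ refers to $\tau\to\infty$. Since $t$ has at least $\tau/5$ possible values, every fixed integer $k$ satisfies
$$\mathbb E\big[\|\nabla f(x_{t+k})\|^2\mathbf 1_{\{t+k\in J\}}\big]\le5H^2. \tag{13}$$

*Step 1: separating the noise.* Write $g_j=\zeta_j+r_j$, where $\zeta_j=d\langle\xi_j,u_j\rangle u_j$ and $r_j$ is the estimator (1) applied to $f$. The $\zeta_j$ are independent and symmetric. By [7], $\mathbb E_jr_j$ is the average of $\nabla f$ over the ball of radius $\mu$ about $x_j$. Together with Lemma 1, this gives
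$$\|\mathbb E_jr_j\|\le\|\nabla f(x_j)\|+\mu L,\qquad \mathbb E_j\|r_j\|^2\le2d\|\nabla f(x_j)\|^2+d^2\mu^2L^2. \tag{14}$$

We have $m_s=\sum_{j\le s}\pi_{sj}g_j$ for deterministic weights satisfying
$$0\le\pi_{sj}\le\beta^{s-j},\qquad\pi_{ss}\ge1-\beta,\qquad\sum_j\pi_{sj}\le1.$$
Since $\|g_j\|=O(1+\|x_j\|)$, the quantity $1+\max_{j\le s}\|x_j\|$ grows by a factor of at most $1+O(s^{-1/2})$ per step. Hence $\|r_j\|\le e^{O(\sqrt\tau)}$ for $j<\tau$. The contribution of these $r_j$ to $m_s$, for $s\ge5\tau/4$, is therefore exponentially small in $\tau$. We absorb it into the $o(1)$ terms.

Let $\tilde m_s=\sum_j\pi_{sj}\zeta_j$. By (5), (13), and (14), for $0\le k<n$,
$$\|m_{t+k}-\tilde m_{t+k}\|_{L^2}\le(Cc_0+o(1))\sqrt d\,G,\qquad\|m_{t+k}\|_{L^2}\le C\sqrt d\,G. \tag{15}$$

*Step 2: the noise moves the iterate.* Suppose $W=\sum_jp_j\zeta_j$, where the coefficients are deterministic given $t$ and $\sum_jp_j^2\asymp a^2n$. Given $t$ and $i$, the variable $W_i$ is symmetric. By Lemma 1, its variance is of order $\ell^2$ and its fourth moment is at most $C\ell^4$. The Paley–Zygmund and Chebyshev inequalities give constants $c_1\le1$ and $C_1$ such that
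$$\mathbb P(2c_1\ell\le W_i\le C_1\ell)\ge2c_1.$$
If $E$ is a random vector independent of $i$ with $\mathbb E\|E\|\le c_1^2\sqrt d\,\ell$, then $\mathbb E|E_i|\le c_1^2\ell$. Markov's inequality yields
$$\mathbb P\big(c_1\ell\le W_i+E_i\le(C_1+1)\ell\big)\ge c_1. \tag{16}$$
It is thus enough to exhibit such a decomposition with $\mathbb E\|E\|\le(Cc_0+o(1))\sqrt d\,\ell$ and then take $c_0$ small.

In case (a), apply (16) to $-am_t$, with $W=-a\tilde m_t$, using (15). The variable $Z_i$ equals $-am_{t,i}$ times a factor in $[1/(2\rho),\rho]$, which proves this case.

*Step 3: bounding the other terms.* For cases (b) and (c), let $\underline a_s=\eta_l(s)/\sqrt s$. With sums over $t\le s<t+n$, write $Z=W+E'+E''$, where
$$W=-\sum_s\underline a_s\tilde m_s,\qquad E'=-\sum_s\underline a_s(m_s-\tilde m_s),\qquad E''=-\sum_s(N_s-\underline a_sI)m_s.$$
The coefficient of $\zeta_j$ in $W$ has magnitude of order $a$ for $t\le j<t+n$, and at most $Ca\beta^{t-j}$ for $j<t$. So Step 2 applies to $W$.

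The vector $E'$ is the sum of the $r_j$ with the same coefficients. Split each $r_j$ into its conditional mean and a martingale difference. Then (13) and (14) give
$$\mathbb E\|E'\|\le Can(H+\mu L)+Ca\sqrt n\,\big(\sqrt d\,H+o(1)\big)\le(Cc_0+o(1))\sqrt d\,\ell.$$
Here we used (5) and $\mu\sqrt n\le\tau^{-1/6}$.

In case (b), Cauchy–Schwarz and (15) give
$$\mathbb E\|E''\|\le Cna\bar w_\tau\sqrt d\,G\le Cc_0\sqrt d\,\ell.$$

In case (c), the $g_j$ are independent and $\|\nabla f_j\|\le G$. Setting $g_j=0$ for $j\le0$, we have
$$\|E''\|\le2w_\tau a\sum_{k\ge0}\beta^k\sup_{\|v\|\le1}\sum_s|\langle g_{s-k},v\rangle|.$$
For independent integrable vectors $Y_s$ and independent uniform signs $\sigma_s$, symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|v\|\le1}\sum_s\big(|\langle Y_s,v\rangle|-\mathbb E|\langle Y_s,v\rangle|\big)\le4\,\mathbb E\Big\|\sum_s\sigma_sY_s\Big\|.$$
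By Lemma 1, each supremum in the bound for $E''$ has expectation at most $nG+4\sqrt{nd}\,G\le5\sqrt{nd}\,G$. Thus $\mathbb E\|E''\|\le Cc_0\sqrt d\,\ell$ in this case too. □

### C. Proof of Lemma 3

*Proof.* We drop the time index. Put $q_i=|e_i|/(B+|e_i|)$. Direct differentiation gives
$$\psi'(e_i)=q_ie_i,\qquad|e_i-\psi'(e_i)|=Bq_i,\qquad|\psi'(e_i)|\ge Bq_i^2,\qquad\psi''(e_i)=2q_i-q_i^2. \tag{17}$$
In particular, $0\le\psi''\le1$ and $\psi''$ is $(2/B)$-Lipschitz.

Projection increases neither $\|y-z\|$ nor any $|e_i|$, so we may omit it. Since $(\psi')^2\le2\psi$, the function $\sqrt{2\psi}$ is 1-Lipschitz. By (3) and Lemma 1, replacing $g$ with $\bar g$ changes the new value of $\sqrt\Phi$ by at most $Cad\mu L$. The inequality $(A+A')^2\le(1+\nu)(A^2+A'^2/\nu)$ accounts for both occurrences of $\nu$ in (6). It remains to analyze the step with $\bar g$.

Let $\chi_i$ be the increment (3) with $\bar g$ in place of $g$. Then $|\chi_i|\le2a|\bar g_i|$, and
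$$\psi(e_i+\chi_i)\le\psi(e_i)+\psi'(e_i)\chi_i+\min\Big\{\frac{\chi_i^2}2,\ q_i\chi_i^2+\frac{|\chi_i|^3}{3B}\Big\}.$$
By Lemma 1 and (17), the expected sum of the linear terms is at most
$$-(1-\theta)a\langle h,e\rangle+aB\|h\|\|q\|-\tfrac12a\omega sB\|q\|^2.$$
Use the first remainder bound when $\|b\|>2G$ and the second otherwise. The expected sum of the remainders is then at most
$$6a^2dV+24a^2Gs\sqrt d\,\|q\|+160a^3dG^2s/B.$$
Maximizing the terms that contain $\|q\|$ gives
$$\frac{(aB\|h\|+24a^2Gs\sqrt d)^2}{2a\omega sB}\le\frac{aB\|h\|^2}{\omega s}+\frac{576a^3dG^2s}{\omega B}.$$
If $s=0$, all these terms vanish.

The expected increase of $\|y-z\|^2/(2\theta)$ is at most
$$-a\langle h,y-z\rangle+\tfrac12\theta a^2d(4G^2+V).$$
Divide the estimates for $\psi$ by $1-\theta\ge1/2$ and add this bound. Since $y+e=x$, we obtain (6). For ZO-SGD, only the replacement of $g$ and the last display are needed. □

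### D. Proof of Proposition 4

*Proof.* Both functions have the form $\sum_i\varphi(x_i)$, where
$$|\varphi'(z)|+|\varphi'(z')|\ge\tfrac L2|z-z'|\qquad\text{whenever }|z-z'|\le\kappa/(2L). \tag{18}$$
This is immediate for the quadratic. For the cosine, $\varphi'(z)=\frac\kappa2\sin(2Lz/\kappa)$, and we use $|\sin A|+|\sin A'|\ge|\sin(A-A')|$. The formula for $\varphi'$ also verifies **A1** and **A2**.

Write $a=a_\tau$ and take
$$n=\max\Big\{1,\big\lfloor\min\{c_0^2/\bar w_\tau^2,\ 1/(La)\}\big\rfloor\Big\}.$$
For large $\tau$, we have $n\le1/(La)\le\tau^{2/3}$, and case (a) or (b) of Lemma 2 holds.

If (5) fails, then for large $\tau$,
$$H_\tau^2\ge c_0^2\kappa^2\min\{d,d^2/n\}\ge c_0^2d^2\kappa^2La,$$
which implies (8).

If (5) holds, apply Lemma 2 to $Z=x_{t+n}-x_t$. Since $\ell\le G\sqrt{a/L}\to0$, (18) applies on the event in that lemma. Using (13),
$$\frac{10H_\tau^2}d\ge\mathbb E\big[\varphi'(x_{t,i})^2+\varphi'(x_{t+n,i})^2\big]\ge\frac{c_0^3L^2\ell^2}8.$$
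Now (8) follows from $\ell^2=a^2d\kappa^2n$ and $Lan\ge\frac12c_0^2\min\{1,La/\bar w_\tau^2\}$. □

### E. Proof of Corollary 5

*Proof.* Telescoping and the summability hypothesis give
$$\sum_{t=\tau}^{2\tau-1}(\eta_u(t)-\eta_l(t))\le\sum_{t=\tau}^{2\tau-1}|\eta_u(t)-\eta_l(t-1)|+\rho\eta=o(\sqrt\tau).$$
The gaps are bounded, so $\bar w_\tau^2=o(\tau^{-1/2})$. The minimum in (8) is therefore $1$ for large $\tau$. Each interval $[\tau,2\tau)$ then contributes at least $c\tau a_\tau H_\tau^2\ge c\eta^2L\kappa^2d^2$ to $S_T$. Sum over powers of two. □

### F. Proof of Lemma 6

*Proof.* Condition on the past at time $t$. Write $a=a_t$, $h=\nabla f(x_t)$, $\alpha_k=\sum_{t\le j<k}a_j$, and $\alpha=\alpha_{t+n}$. Then $an/2\le\alpha\le an$.

*Step 1: a one-sided bound on the tracking error.* Fix a coordinate $i$ and a sign $\sigma$. For $t\le k\le t+n$, define
$$v_k=\sigma e_{k,i}-\sum_{j=t}^{k-1}a_j\big[(1-\theta)(-\sigma h_{j,i})_++2|\varepsilon_{j,i}|\big].$$
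We have $v_t=0$. By (3), $v_{k+1}\le v_k+\chi_k$, where
$$\chi_k=-a_k\Big[(1-\theta)\big(\sigma\bar g_{k,i}+(-\sigma h_{k,i})_+\big)+\omega|\bar g_{k,i}|\operatorname{sgn}(\sigma e_{k,i})\Big].$$
If $v_k>0$, then $\sigma e_{k,i}>0$, so $\mathbb E_k\chi_k\le-a_k\omega s_k/2$. Lemma 1 and $\|h_k\|\le s_k\le G$ also give
$$\mathbb E_k\chi_k^2\le Ca_k^2Gs_k,\qquad\mathbb E_k|\chi_k|^3\le Ca_k^3G^3.$$
Use the inequality $(v+\chi)_+^3\le v_+^3+3v_+^2\chi+3v_+\chi^2+|\chi|^3$. The expected increase of $(v_k)_+^3$ is at most
$$\max_{v\ge0}\big\{-\tfrac32a_k\omega s_kv^2+Ca_k^2Gs_kv\big\}+Ca_k^3G^3\le Ca^3G^3/\omega.$$
Consequently, $\|(v_k)_+\|_{L^2}\le CaG(n/\omega)^{1/3}$.

Let $U_{k,i}$ be the sum of $(v_k)_+$ over the two signs. The distance from $e_{k,i}$ to the interval with endpoints $0$ and $-(1-\theta)\alpha_kh_i$ is at most
$$U_{k,i}+\sum_{j=t}^{k-1}a_j\big(|h_{j,i}-h_i|+2|\varepsilon_{j,i}|\big).$$

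*Step 2: descent.* Let $M_k=-\theta\sum_{t\le j<k}a_j(\bar g_j-h_j)$. This martingale has mean zero and $\|M_k\|_{L^2}\le\Lambda:=\theta a\sqrt{nd}\,G$. Put $X=\max_k\|x_k-x_t\|_{L^2}$, which is finite by **A2**. Adding $y_k-x_t$ to $e_k$ and using Step 1, we get
$$x_k-x_t=-Q_kh+M_k+E_k.$$
Here $Q_k$ is a random diagonal matrix with entries in $[\theta\alpha_k,\alpha_k]$, and
$$\|E_k\|_{L^2}\le2\alpha LX+\Xi,\qquad\Xi:=2\alpha d\mu L+Ca\sqrt d\,G(n/\omega)^{1/3}.$$
Since $\alpha L\le1/4$, it follows that $X\le2(\alpha\|h\|+\Lambda+\Xi)$.

Smoothness gives
$$\mathbb Ef(x_{t+n})-f(x_t)\le-\theta\alpha\|h\|^2+\|h\|(2\alpha LX+\Xi)+\tfrac L2X^2$$
and
$$\sum_ja_j\mathbb E\|h_j\|^2\le2\alpha\|h\|^2+2\alpha L^2X^2.$$
Add $\theta/4$ times the second inequality to the first, and apply Young's inequality. The right side is at most
$$-\tfrac14\theta\alpha\|h\|^2+L\alpha^2\|h\|^2+2LX^2+\frac{\Xi^2}{\theta\alpha}\le24L\Lambda^2+\frac{2\Xi^2}{\theta\alpha}.$$
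The last step uses $X^2\le12(\alpha^2\|h\|^2+\Lambda^2+\Xi^2)$ and $100L\alpha\le\theta$. Substituting $\Lambda$ and $\Xi$ proves (9). □

### G. Proof of Proposition 7

*Proof.* For the upper bounds, take $\mu=1/T$. By smoothness and Lemma 1, a ZO-SGD step satisfies
$$\tfrac12a_t\mathbb E\|\nabla f(x_t)\|^2\le\mathbb E[f(x_t)-f(x_{t+1})]+O(d^2/t). \tag{19}$$
Thus ZO-SGD has $S_T=O(D_f+d^2\log T)$. If $p\ge1/4$, the minimum in (8) is at least $\min\{1,L\eta/w^2\}$. Summing as in Corollary 5 gives the matching lower bound.

Now let $p<1/4$ and put $\gamma=(1-4p)/26$. Run ZO-SGD until a time $t_0$, and then run consecutive blocks. A block beginning at time $t$ restarts and uses
$$\theta=\tfrac12\max\{t^{-\gamma},(\log T)^{-1/2}\},\qquad\omega=w_{2t},\qquad n=\Big\lfloor\frac\theta{100La_t}\Big\rfloor.$$
We can choose $t_0$, independently of $d$ and $T$, so that $1\le n\le t$ for all $t\ge t_0$. Then $n\asymp\theta\sqrt t$, and
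$$\frac{a_t}{\theta\omega^{2/3}n^{4/3}}=O\big(t^{-1-13\gamma/3}\theta^{-7/3}\big)=O(\theta^2/t).$$
The other two terms in the parentheses in (9) are also $O(\theta^2/t)$.

Complete the last block for the purpose of the analysis. The errors in (9) sum to
$$O\Big(d^2\sum_{j\le2T}\frac{j^{-2\gamma}+1/\log T}j\Big)=O(d^2).$$
By (19), the initial steps add another $O(d^2)$. The function values telescope. Since $\theta\ge1/(2\sqrt{\log T})$ and $N_j\preceq\frac32a_jI$, the stated bound follows. □

### H. Proof of Proposition 8

*Proof.* We use geometrically growing phases, as in [8]. Set $\mu=1/T$. For $k\ge k_0$, draw independent restart times $t_k$ uniformly from the integers in $[2^k,2^{k+1})$. Here $k_0$ is large and independent of $T$. Run ZO-SGD before $t_{k_0}$.

Phase $k$ runs from $t_k$ to $t_{k+1}$. Write $\tau=2^k$ and $a=a_\tau$. If $\Gamma_{4\tau}=1$, use ZO-SGD in this phase and read $\theta=1$ below. Otherwise use
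$$\omega=w_{4\tau},\qquad\theta=K/(\lambda a\tau),$$
where $K\ge1$ is an absolute constant chosen later. For large $k_0$, this value is at most $1/2$, and $\lambda\theta a\tau\ge K$ in both cases.

*Step 1: one iteration.* Let $\delta_t=f(x_t)-f(x^*)$ and $s^*=\mathbb E\|\nabla f_t(x^*)\|$. A convex function $F$ with $L$-Lipschitz gradient satisfies [13, Theorem 2.1.5]
$$\|\nabla F(x)-\nabla F(z)\|^2\le2L\big(F(x)-F(z)-\langle\nabla F(z),x-z\rangle\big).$$
Hence $\mathbb E_t\|b_t-\nabla f_t(x^*)\|^2\le2L\delta_t$. It follows that
$$\|h_t\|^2\le2L\delta_t,\qquad|s_t-s^*|\le\sqrt{2L\delta_t},\qquad V_t\le8L\delta_t.$$

In a phase with $\omega>0$, put $r=a\sqrt d\,G/\omega$ and apply Lemma 3 with
$$z=x^*,\qquad\nu=1/\tau,\qquad B=\omega(s^*+Lr)/(64L).$$
Since $\|h_t\|\le s_t$,
$$\frac{2B\|h_t\|^2}{\omega s_t}\le\frac{\|h_t\|^2+(\sqrt{2L\delta_t}+Lr)\|h_t\|}{32L}\le\frac5{32}\delta_t+Lr^2.$$
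Also,
$$\frac{Ca_t^2dG^2s_t}{\omega B}\le64CLr^2\Big(1+\frac{\sqrt{2L\delta_t}}{Lr}\Big)\le\frac{\delta_t}8+C'Lr^2.$$
Note that $Lr^2=2adG^2\Gamma_{4\tau}$. Define
$$\mathcal E_k=dG^2\Big(a\Gamma_{4\tau}+\frac1{\lambda\tau}\Big).$$
For large $k_0$ and $\tau\le T$, we have $Ca_tdV_t\le\delta_t/8$ and $a\tau d^2\mu^2L^2\le\mathcal E_k$. Convexity gives $\langle h_t,x_t-x^*\rangle\ge\delta_t$. Thus, in either kind of phase,
$$\frac{\mathbb E_t\Phi_{t+1}}{1+1/\tau}\le\Phi_t-\frac{a_t}2\delta_t+CKa_t\mathcal E_k. \tag{20}$$

*Step 2: summing over phases.* Consider the continuation of phase $k$ up to time $4\tau$ without restarting. For this continuation, let
$$A_k=\frac1\tau\,\mathbb E\sum_{t=t_k}^{4\tau-1}\delta_t.$$
At the restart, $\Phi_{t_k}\le\delta_{t_k}/(\lambda\theta)$. Multiply (20) by $(1+1/\tau)^{-(t-t_k)}\in[e^{-3},1]$ and sum. Since $a/2\le a_t\le a$,
$$A_k\le\frac CK\,\mathbb E\delta_{t_k}+CK\mathcal E_k.$$
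The time $t_k$ is uniform and independent of the continuation of phase $k-1$. Therefore $\mathbb E\delta_{t_k}\le A_{k-1}$ for $k>k_0$. Taking $K\ge4C$ gives $A_k\le A_{k-1}/4+C'\mathcal E_k$.

The sequence $\sqrt t\,\Gamma_t$ is nondecreasing, so $\mathcal E_{k-1}\le2\mathcal E_k$. Also, $A_{k_0}$ is bounded independently of $T$, because $\|g_t\|=O(1+\|x_t-x^*\|)$. Hence
$$A_k\le2C'\mathcal E_k+O(4^{-k})\le3C'\mathcal E_k$$
for large $k$. Every time in $[\tau,2\tau)$ belongs to phase $k-1$ or $k$. So $H_\tau^2\le2L(A_{k-1}+A_k)$, which proves (10).

Finally, the interval $[\tau,2\tau)$ contributes an amount of order $\tau a_\tau H_\tau^2$ to $S_T$. By (10), $S_T$ stays bounded if $\sum_k\Gamma_{2^k}<\infty$. If this series diverges, (8) and $\bar w_\tau\le w_\tau$ show that $S_T\to\infty$ on the quadratic problem, uniformly over rules. For $\tau\le t\le2\tau$, we have $\Gamma_\tau/\sqrt2\le\Gamma_t\le\sqrt2\,\Gamma_{2\tau}$. The series therefore converges exactly when $\sum_t\Gamma_t/t$ does, which is equivalent to (11). □

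### I. Proof of Proposition 9

*Proof. Upper bound.* Set $\mu=1/T$. If $w\sqrt d>1$, run Algorithm 2 without restarts, using
$$\omega=w,\qquad\theta=\min\{1/2,\ D/(\eta G)\}.$$
We have $0\le\Phi_t\le dD^2/\theta$, $V_t=0$, and $\|h_t\|\le s_t\le G$. On each dyadic interval $[\tau,2\tau)$, truncated at $T$, apply Lemma 3 with $B=a_\tau\sqrt d\,G$ and $\nu=1/\tau$.

Removing the denominator $1+\nu$ costs at most $dD^2/(\theta\tau)$ per step. Divide by $a_t$ and sum by parts, using that $1/a_t$ increases. By convexity, the total regret on this interval is at most
$$C\Big[\frac{dD^2}{\theta a_\tau}+\tau a_\tau\Big(\frac{\sqrt d\,G^2}w+\theta dG^2+\frac{\tau d^2L^2}{T^2}\Big)\Big].$$
Summing over the intervals gives
$$\sqrt T\,R_T\le C\Big[\frac{dD^2}{\theta\eta}+\theta\eta d^2\kappa^2+\frac{\eta d^{3/2}\kappa^2}w\Big]+o(1).$$
Our choice of $\theta$ yields the upper bound in (12).

The same calculation for ZO-SGD gives $\sqrt T\,R_T\le C(dD^2/\eta+\eta d^2\kappa^2)+o(1)$. This covers $w\sqrt d\le1$ and the scalar upper bound.

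For the lower bound, it suffices to force each term separately. Let $\tau=\lfloor T/2\rfloor$.

*The third term.* Use (4) with $f(x)=c_0\kappa\sum_ix_i$, so that $H_\tau=c_0G$. Take
$$n=\max\Big\{1,\big\lfloor\min\{d,\ c_0^2/w^2\}\big\rfloor\Big\}.$$
Then Lemma 2 applies, and $\sqrt n\ge c\sqrt d/(1+w\sqrt d)$.

Every step has length at most $2a_\tau dG$ after time $\tau$. For large $T$, a coordinate therefore moves by at most $D/2$ in $n\le d$ steps. If coordinate $i$ touches $D$ during the window, then $x_{t+n,i}\ge D/2\ge c_0\ell$. Otherwise projection can only raise it, so $x_{t+n,i}\ge Z_i$. Lemma 2 gives
$$\mathbb Ef(x_{t+n})\ge c_0^3d\kappa\ell.$$
The expected regret against $z=0$ is nonnegative at every time, and $t$ ranges over at least $\tau/5$ values. Hence
$$R_T\ge c\,d\kappa\ell\ge\frac{c\,\eta d^2\kappa^2}{(1+w\sqrt d)\sqrt T}.$$
For scalar rules with $w\le c_0$, use case (c) with $n=d$. The same argument gives $R_T\ge c\eta d^2\kappa^2/\sqrt T$.

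*The first term.* After time $\tau$, place $d$ consecutive blocks of length $n=\lfloor D/(6a_\tau\kappa)\rfloor$. They fit before $T$ when $T$ is large. In block $i$, use the loss $\sigma_i\kappa x_i$, where the $\sigma_i$ are independent uniform signs. All other losses are zero.

At the start of block $i$, the iterate is independent of $\sigma_i$. Its $i$th coordinate is therefore at expected distance $D/2$ from the optimal endpoint. Lemma 1 gives $\mathbb E|m_{t,i}|\le\kappa$, so the expected movement of this coordinate during the block is at most $\frac32na_\tau\kappa\le D/4$.

The total regret, averaged over the signs, is at least $dn\kappa D/4$. Some fixed choice of signs thus gives $R_T\ge cdD^2/(\eta\sqrt T)$.

*The second term.* We use Assouad's method as in [5], with bounded noise so that **A2** holds. For $\sigma\in\{-1,1\}^d$ and $T\ge d$, let
$$f_t(x)=\langle\delta\sigma+\xi_t,x\rangle,\qquad\delta=\frac\kappa{4\pi}\sqrt{d/T}.$$
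The coordinates of $\xi_t$ are independent with density $\frac2\kappa\cos^2(\pi z/\kappa)$ on $[-\kappa/2,\kappa/2]$. Let $P$ be their joint density. The function $\sqrt P$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$. Hence, for every vector $v$,
$$\int\big(\sqrt{P(\xi+v)}-\sqrt{P(\xi)}\big)^2d\xi\le\int\langle v,\nabla\sqrt P\rangle^2=\frac{\pi^2\|v\|^2}{\kappa^2}.$$

The iterates are functions of the independent pairs $(u_t,\langle\delta\sigma+\xi_t,u_t\rangle)$ and the rule's own randomness. Given $u_t$, flipping $\sigma_i$ has the same effect on this pair as shifting $\xi_t$ by $-2\delta\sigma_iu_{t,i}u_t$. By data processing, the squared Hellinger distance for one pair is at most $4\pi^2\delta^2/(d\kappa^2)=1/(4T)$.

Squared Hellinger distance is subadditive over products, so the two laws of all $T$ pairs have total variation distance at most $1/2$. Averaged over $\sigma_i$, the expected distance from $x_{t,i}$ to its optimal endpoint is therefore at least $D/4$. Summing over coordinates, some $\sigma$ gives
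$$R_T\ge\frac{d\delta D}4=\frac{d^{3/2}\kappa D}{16\pi\sqrt T}.$$

The last two constructions apply to scalar rules as well, which completes the proof. □
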